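\documentclass[a4paper, 12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb, mathrsfs}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\YY}{\mathbb{Y}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ftrue}{f^\star}
\newcommand{\fhat}{\hat f}

\begin{document}

\title{Consistency of Dirichlet and Pitman--Yor mixture predictive densities under local prior support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local prior support is enough for Ces\`aro averages of Bayesian predictive densities to converge. We ask which priors make the averaging unnecessary. For Dirichlet and Pitman--Yor process mixtures, with any kernel and any base measure, the predictive density itself turns out to be consistent at every positive density in the Kullback--Leibler support, even when the posterior is inconsistent. If the concentration parameter is given a prior, this guarantee survives if and only if the concentration plus the discount is bounded away from zero. Positivity cannot be dropped, and the rate of the Ces\`aro averages does not carry over.

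\medskip

\emph{Keywords and phrases:} Concentration parameter; density estimation; Kullback--Leibler property; leave-one-out; number of clusters.
\end{abstract}

\section{Introduction}
\label{S:intro}

The predictive density $\fhat_n$ is the density estimate that a Bayesian actually reports, but its convergence is usually deduced from a stronger property, Hellinger consistency of the posterior. That property does not follow from local prior support \citep{bsw1999}, so theorems for mixture priors add conditions on the kernel and on the tails of the prior; see \citet{ggr1999}, \citet{lpw2005}, and \citet[][Chapter~7]{gv2017}. Recently \citet{bw2026} removed most of these conditions for univariate Gaussian location mixtures with partly conjugate priors. For general models, the estimators known to converge under local support alone are modified ones, based on a fractional likelihood \citep{wh2001, bpy2019} or on the average $\bar f_n = n^{-1}\sum_{i=1}^n \fhat_{i-1}$ \citep{barron1987, barron1999, walker2003}. \citet{mhw2012} bound the rate of $\bar f_n$, and then argue heuristically that $\fhat_n$ should behave in the same way unless the prior is extraordinary.

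Their running example is the Dirichlet process mixture, which suggests a question that does not seem to have been considered. Does the Dirichlet process by itself make the averaging unnecessary, regardless of what is being mixed? For consistency, we show that it does, and we determine exactly which priors on the concentration parameter share this property. After setting up notation in Section~\ref{S:density}, we prove in Section~\ref{S:clusters} that the posterior keeps placing clusters in every part of the parameter space. A leave-one-out argument in Section~\ref{S:predictive} converts this into our main result, Proposition~\ref{prop:main}: for a Pitman--Yor mixture with discount $\sigma \in [0,1)$ and concentration $\alpha$, if $\alpha+\sigma$ is bounded away from zero, then $\fhat_n$ is $L_1$-consistent in probability at every positive density in the Kullback--Leibler support. The kernel need only be measurable, and the base measure is arbitrary. No posterior consistency theorem could give this, since the posterior can be inconsistent under the same assumptions. Section~\ref{S:converse} shows that the condition on $\alpha+\sigma$ is necessary. In particular, the guarantee is lost under the customary gamma prior on $\alpha$, and it also fails for mixtures of finite mixtures. Section~\ref{S:rates} deals with positivity and with rates. The overall lesson is that the superfluous clusters of a Dirichlet process mixture, a nuisance when counting components \citep{mh2014}, protect its density estimate.

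\section{Bayesian density estimation with mixtures}
\label{S:density}

Let $\mu$ be a $\sigma$-finite measure on a space $(\YY,\Y)$, with $\Y$ countably generated, so that $L_1(\mu)$ is separable. The data $Y_1,Y_2,\ldots$ are iid with $\mu$-density $\ftrue$, and $\prob$ and $\E$ refer to their distribution. We write $\|\cdot\|$ for the $L_1(\mu)$ norm, which gives the same topology on densities as the Hellinger distance, and $K(\ftrue,f)=\int \log(\ftrue/f)\ftrue\,d\mu$. An inequality holds ``in probability'' if its probability tends to~1.

A kernel is a family of densities $k_\theta(y)$, $\theta\in\Theta$, jointly measurable in $(\theta,y)$. Given a probability measure $G$ on $\Theta$, the random density is
\begin{equation}
\label{eq:mixture}
f = \int k_\theta \,P(d\theta), \qquad P=\sum_{j\geq 1} p_j\delta_{\vartheta_j},
\end{equation}
where the $\vartheta_j$ are iid from $G$, independent of the random weights $p_j\geq0$, and $\sum_j p_j=1$. In a Pitman--Yor mixture, $\sigma\in[0,1)$ is fixed, $\alpha>-\sigma$ may be random, and $p_j=V_j\prod_{i<j}(1-V_i)$, where the $V_j\sim\mathsf{Beta}(1-\sigma,\alpha+j\sigma)$ are independent given $\alpha$. The Dirichlet process is the case $\sigma=0$.

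Draw labels $z_1,z_2,\ldots$ independently from $(p_j)$ and put $\theta_i=\vartheta_{z_i}$. Equality of labels partitions $\{1,\ldots,n\}$ into $T_n$ clusters, whose parameters are iid from $G$. The \emph{configuration} $Z_n$ consists of $\alpha$, this partition, and the cluster parameters. A function of a configuration is \emph{symmetric} if it is unchanged when the indices are renamed. For Pitman--Yor weights, given $\alpha$, a particular partition with cluster sizes $n_1,\ldots,n_T$ has probability
\begin{equation}
\label{eq:eppf}
\frac{\prod_{i=1}^{T-1}(\alpha+i\sigma)}{\prod_{i=1}^{n-1}(\alpha+i)}\prod_{j=1}^T n_j!\,\beta_{n_j}, \qquad \beta_m=\frac{1}{m!}\prod_{i=1}^{m-1}(i-\sigma);
\end{equation}
see \citet[][Section~3.2]{pitman2006}. Thus index $n+1$ joins a given cluster of size $m$ with probability $(m-\sigma)/(\alpha+n)$, and starts a new one with probability $(\alpha+T_n\sigma)/(\alpha+n)$. By the binomial series, $\sum_m\beta_m=1/\sigma$ if $\sigma>0$. If $\sigma=0$, the sum diverges.

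Let $\Pi$ be the joint prior for all of these latent variables, and write $\Pi[X]=\int X\,d\Pi$. The posterior is
\[ \Pi_n[X]=\frac{\Pi[XR_n]}{I_n}, \qquad R_n=\prod_{i=1}^n\frac{k_{\theta_i}(Y_i)}{\ftrue(Y_i)}, \qquad I_n=\Pi[R_n]. \]
Integrating out the labels gives the usual posterior for $f$. Conditionally on $Z_n$, the measures $\Pi_n$ and $\Pi$ agree. The predictive density is $\fhat_n(y)=\Pi_n[f(y)]=\Pi_n[k_{\theta_{n+1}}(y)]$, and it satisfies $I_{n+1}/I_n=\fhat_n(Y_{n+1})/\ftrue(Y_{n+1})$.

Our local support condition is the Kullback--Leibler property,
\begin{equation}
\label{eq:kl}
\Pi\{K(\ftrue,f)<\eps\}>0 \quad\text{for all $\eps>0$},
\end{equation}
which \citet{wg2008} verify for many kernels. We use it only through the following facts, which go back to \citet{schwartz1965}. For a function $u$ on $\YY^t$, let $u_f$ be its mean under $t$ independent draws from $f$.

\begin{lemma}
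\label{lem:schwartz}
Assume \eqref{eq:kl}.
\begin{itemize}
\item[\rm(a)] Almost surely $0<I_n<\infty$, and $I_n\geq e^{-\gamma n}$ in probability for each $\gamma>0$. Hence $J_n/I_n\to0$ in probability whenever $J_n\geq0$ has exponentially small mean.
\item[\rm(b)] If $u$ is bounded, $\eta>0$, and $B=\{u_f>u_{\ftrue}+\eta\}$, then there is $\gamma>0$ such that $\Pi[1_BR_n]\leq e^{-\gamma n}$ in probability.
\end{itemize}
\end{lemma}

\begin{proof}
Fubini's theorem gives $\E I_n\leq1$. Restricting $\Pi$ to the set in \eqref{eq:kl} and applying Jensen's inequality bounds $\log I_n$ below by a constant plus a sum of $n$ iid integrable variables with mean at least $-\eps$. This gives (a). For (b), let $\Omega_n$ be the event that the average of $u$ over $\lfloor n/t\rfloor$ disjoint blocks of data is at most $u_{\ftrue}+\eta/2$. Then $\prob(\Omega_n)\to1$. By Hoeffding's inequality, for some $\gamma>0$ and all large $n$, $\Omega_n$ has probability at most $e^{-2\gamma n}$ under each $f\in B$. So $\E(1_{\Omega_n}\Pi[1_BR_n])\leq e^{-2\gamma n}$, and Markov's inequality applies.
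\end{proof}

\section{Posterior behavior of the clusters}
\label{S:clusters}

Throughout this section $\Pi$ is a Pitman--Yor mixture, $\ftrue>0$ everywhere, and \eqref{eq:kl} holds. The plan is to compare a configuration with those obtained by moving a few observations into new clusters. \citet{mh2013, mh2014} used this idea with one new cluster, controlling the change in likelihood through properties of the kernel. Here no such properties are available, and the next lemma takes their place.

\begin{lemma}
\label{lem:swap}
Fix $t\geq1$ and $u\geq0$ on $\YY^t$ with $u_{\ftrue}=1$, and put $U_n=u(Y_{n-t+1},\ldots,Y_n)$. Let $D_n\subseteq D_n'$, where $D_n$ is a symmetric event determined by $Z_n$ and $D_n'$ is determined by $Z_{n-t}$. Then
\[ \E\bigl\{U_n\,\Pi[1_{D_n'}R_{n-t}]\,/\,I_n\bigr\}\geq\{\E\,\Pi_n(D_n)\}^2-o(1). \]
\end{lemma}

\begin{proof}
Truncating $u$ decreases the left-hand side, so we first work with a bounded $u$ having mean $\bar u=u_{\ftrue}\in(0,1]$. Fix $\eta>0$, take $B$ and $\gamma$ from Lemma~\ref{lem:schwartz}(b), and set
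\[ J_n=\Pi[1_{D_n'}R_{n-t}],\qquad J_n^+=\Pi[1_{D_n'}R_n],\qquad \Omega_n=\{J_n\geq e^{-\gamma n/2}\}. \]
Since $\Pi_n(D_n)^2\leq\Pi_n(D_n)\leq J_n^+/I_n$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:cs}
\bigl[\E\{U_n\Pi_n(D_n)1_{\Omega_n}\}\bigr]^2\leq\E(U_nJ_n/I_n)\;\E(U_n1_{\Omega_n}J_n^+/J_n).
\end{equation}
Let $\E'$ denote expectation given $Y_1,\ldots,Y_{n-t}$. Integrating out the last $t$ observations and labels yields $\E'(J_n^+)=J_n$ and $\E'(U_nJ_n^+)=\Pi[1_{D_n'}R_{n-t}u_f]$. Therefore
\[ \E'(U_n1_{\Omega_n}J_n^+/J_n)\leq\bar u+\eta+(\sup u)\min\{1,\,e^{\gamma n/2}\,\Pi[1_BR_{n-t}]\}, \]
and so the last factor in \eqref{eq:cs} is at most $\bar u+\eta+o(1)$.

Next, $\E(J_n^+1_{\Omega_n^c})\leq e^{-\gamma n/2}$, so $\Pi_n(D_n)1_{\Omega_n^c}\to0$ in probability by Lemma~\ref{lem:schwartz}(a). The indicator on the left of \eqref{eq:cs} can thus be removed at a cost of $o(1)$. As $\Pi_n(D_n)$ is symmetric in the data, $U_n$ may then be replaced by the average of $u$ over all ordered $t$-tuples of distinct observations. This U-statistic has mean $\bar u$ and variance $O(1/n)$. It follows that
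\[ \E(U_nJ_n/I_n)\geq\frac{\bar u^2}{\bar u+\eta}\{\E\,\Pi_n(D_n)\}^2-o(1). \]
Now let $\eta\to0$ and raise the truncation level, so that $\bar u\to1$.
\end{proof}

To apply this, fix a measurable set $A\subseteq\Theta$ with $G(A)>0$, and positive integers $m_1,\ldots,m_q$ with sum $t$. Given a symmetric function $\phi_n\geq0$ of configurations of $n-t$ indices, define
\[ X_n=\sum_{(S_1,\ldots,S_q)}\phi_n(\text{$Z_n$ with $S_1,\ldots,S_q$ deleted}). \]
The sum is over ordered $q$-tuples of distinct clusters of $Z_n$ such that $S_j$ has size $m_j$ and parameter in $A$.

\begin{lemma}
\label{lem:insert}
Let $0\leq a_n=o(n)$, and let $D_n\subseteq D_n'\subseteq\{\alpha\leq a_n\}$ be as in Lemma~\ref{lem:swap}. Suppose that, for a constant $c\geq0$,
\[ \psi_n:=\phi_n(Z_{n-t})\prod_{j=0}^{q-1}\{\alpha+(T_{n-t}+j)\sigma\}\geq c\,1_{D_n'}. \]
Then $\E\,\Pi_n[X_n]\geq c\,G(A)^q\beta_{m_1}\cdots\beta_{m_q}\{\E\,\Pi_n(D_n)\}^2-o(1)$.
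\end{lemma}

\begin{proof}
There are $n!/\{(n-t)!\prod_jm_j!\}$ tuples of disjoint index sets with the required sizes. By exchangeability they contribute equally to $\E\,\Pi_n[X_n]$, so consider one tuple that partitions the last $t$ indices. Put
\[ U_n=\prod_{j=1}^q\frac{1}{G(A)}\int_A\prod_{i\in S_j}\frac{k_\theta(Y_i)}{\ftrue(Y_i)}\,G(d\theta). \]
Because $\ftrue>0$, we have $\E U_n=1$. Comparing \eqref{eq:eppf} with and without $S_1,\ldots,S_q$ gives
\[ \E\,\Pi_n[X_n]=G(A)^q\beta_{m_1}\cdots\beta_{m_q}\,\E\Bigl\{\frac{U_n}{I_n}\,\Pi\Bigl[\psi_nR_{n-t}\prod_{i=n-t}^{n-1}\frac{i+1}{\alpha+i}\Bigr]\Bigr\}. \]
On $D_n'$ the last product is at least $\{(n-t)/(n+a_n)\}^t\to1$. Apply Lemma~\ref{lem:swap}.
\end{proof}

Let $N_n^L(A)$ be the number of indices $i\leq n$ whose cluster in $Z_n$ has size at least $L$ and parameter in $A$. Consider the condition
\begin{equation}
\label{eq:tau}
\Pi(\alpha+\sigma\geq\tau)=1\quad\text{for some $\tau>0$},
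\end{equation}
which is automatic if $\alpha$ is fixed.

\begin{proposition}
\label{prop:clusters}
Assume \eqref{eq:kl}, \eqref{eq:tau}, and $\ftrue>0$. If $0\leq a_n=o(n)$ and $G(A)>0$, then for all positive integers $d$ and $L$,
\[ \E\,\Pi_n(\alpha\leq a_n,\,T_n\leq d)\to0\quad\text{and}\quad\E\,\Pi_n(\alpha\leq a_n,\,N_n^L(A)=0)\to0. \]
\end{proposition}

\begin{proof}
Let $x$ be the upper limit of the first sequence, and fix integers $Q$ and $M$. For each $q\leq Q$ and $m_1,\ldots,m_q\leq M$, use Lemma~\ref{lem:insert} with $\Theta$ in place of $A$, with $D_n=\{\alpha\leq a_n,T_n\leq d\}$, $D_n'=\{\alpha\leq a_n,T_{n-t}\leq d\}$, and
\[ \phi_n=\frac{1_{D_n'}}{T(T+1)\cdots(T+q-1)},\qquad T=T_{n-t}. \]
We have $\alpha+T\sigma\geq\tau$, and $\alpha+(T+j)\sigma\geq(T+j-1)\sigma$ for $j\geq1$. So we may take $c=\tau\sigma^{q-1}/(d+q)$, where $0^0=1$.

For $n>(d+Q)M$, the sum of all these $X_n$ is at most $d$. Indeed, only the values of $q$ with $1\leq T_n-q\leq d$ contribute. If there is such a value, then $T_n\leq d+Q$, so some cluster is larger than $M$. The number of ordered $q$-tuples of clusters of size at most $M$ is then at most $(T_n-1)\cdots(T_n-q)$, which is the denominator of $\phi_n$ after deletion. Hence each such $q$ contributes at most~1. Lemma~\ref{lem:insert} now gives
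\[ d\geq x^2\sum_{q=1}^Q\frac{\tau\sigma^{q-1}}{d+q}\Bigl(\sum_{m=1}^M\beta_m\Bigr)^q. \]
Let $M\to\infty$. If $\sigma=0$, the first term of the sum over $q$ diverges. If $\sigma>0$, that sum tends to $(\tau/\sigma)\sum_{q\leq Q}(d+q)^{-1}$, which is unbounded in $Q$. In both cases $x=0$.

Now let $x$ be the upper limit of the second sequence. Fix $d$ and $M\geq L$. For each $m=L,\ldots,M$, use Lemma~\ref{lem:insert} with $q=1$, $m_1=m$,
\begin{align*}
D_n&=\{\alpha\leq a_n,\ N_n^L(A)=0,\ T_n\geq d+M\},\\
D_n'&=\{\alpha\leq a_n,\ N_{n-m}^L(A)=0,\ T_{n-m}\geq d\},
\end{align*}
$\phi_n=1_{D_n'}$, and $c=\tau+(d-1)\sigma$. By the first part, $\limsup\E\,\Pi_n(D_n)=x$. A cluster is counted only if it is the sole cluster of size at least $L$ with parameter in $A$, so these $X_n$ sum to at most~1. Therefore
\[ 1\geq x^2\,G(A)\{\tau+(d-1)\sigma\}\sum_{m=L}^M\beta_m. \]
Letting $M\to\infty$ if $\sigma=0$, or $d\to\infty$ if $\sigma>0$, shows that $x=0$.
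\end{proof}

For fixed $\alpha$, the first assertion says that the posterior number of clusters diverges in probability, whatever the kernel. For comparison, \citet{mh2014} prove $\limsup\Pi_n(T_n=d)<1$ almost surely for exponential families and certain other kernels, and \citet{ascolani2026} obtains logarithmic growth for smooth location kernels and large $\alpha$. It is the second assertion that we need below.

\section{Consistency of predictive densities}
\label{S:predictive}

The link between clusters and prediction is that a symmetric rule for picking one of $n+1$ exchangeable observations picks the last with probability at most $1/(n+1)$. Leave-one-out arguments of this general kind are familiar in learning theory; see, e.g., \citet{mg2022}. Let $S\subseteq\{1,\ldots,n+1\}$ be chosen from $Z_{n+1}$ by a rule that commutes with permutations of the indices. Put $s_i=1/|S|$ for $i\in S$ and $s_i=0$ otherwise, and define
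\[ g_n(y)=(n+1)\,\Pi_n[s_{n+1}k_{\theta_{n+1}}(y)]. \]

\begin{lemma}
\label{lem:loo}
If $I_{n+1}>0$ almost surely, then $\E\int(g_n/\fhat_n)\ftrue\,d\mu\leq1$.
\end{lemma}

\begin{proof}
By Bayes' formula, $g_n(Y_{n+1})/\fhat_n(Y_{n+1})=(n+1)\Pi_{n+1}[s_{n+1}]$. The $n+1$ numbers $\E\,\Pi_{n+1}[s_i]$ are equal by exchangeability, and their sum is at most~1.
\end{proof}

If $g_n$ is close to a fixed density, then Lemma~\ref{lem:loo} bounds an average of $\ftrue/\fhat_n$ by~1, while Schwartz's theorem does the same, in the limit, for $\fhat_n/\ftrue$. Both can hold only if the ratio is close to~1. The role of Proposition~\ref{prop:clusters} is to ensure that $g_n$ does not lose mass.

\begin{proposition}
\label{prop:main}
Let $\Pi$ be a Pitman--Yor mixture prior satisfying \eqref{eq:tau}, with any kernel and any base measure. If $\ftrue>0$ and \eqref{eq:kl} holds, then $\E\|\fhat_n-\ftrue\|\to0$.
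\end{proposition}

\begin{proof}
Fix $\eta\in(0,1)$ and a measurable set $A$ with $G(A)>0$ such that $\{k_\theta:\theta\in A\}$ has $L_1$-diameter at most $\eta$. Let $\kappa=G(A)^{-1}\int_Ak_\theta\,G(d\theta)$, and define
\[ \Delta_n=\fhat_n/\ftrue+\ftrue/\fhat_n-2\geq0. \]
The main step is to prove that
\begin{equation}
\label{eq:cell}
\limsup_n\E\int\kappa\,(\Delta_n\wedge1)\,d\mu\leq9\eta.
\end{equation}

We begin by choosing $S$. Put $x_n=\{N_n^1(A)+1\}/(n+1)$. Under $\Pi$, given $P$, the count $N_n^1(A)$ is binomial with success probability $P(A)$. By Hoeffding's inequality and Lemma~\ref{lem:schwartz}(a), $e_n:=\E\,\Pi_n[|x_n-P(A)|]\to0$. Take $a_n=n(e_n+1/n)^{1/2}=o(n)$ and an integer $L>2/\eta$. If $\alpha\leq a_n$, let $S$ be the union of the clusters of $Z_{n+1}$ with size at least $L$ and parameter in $A$. If $\alpha>a_n$, let $S=\{i\leq n+1:\theta_i\in A\}$. The mass of $g_n$ is
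\[ v_n=\Pi_n[W_n],\qquad W_n=(n+1)\,\Pi[s_{n+1}\mid Z_n]. \]

Suppose that $\alpha\leq a_n$ and $N=N_n^L(A)>0$, so that $N\geq L$. Index $n+1$ joins one of the clusters counted by $N$ with probability at least $N(1-1/L)/(n+a_n)$, and then $s_{n+1}=1/(N+1)$. So, for large $n$,
\[ W_n\geq\frac{n+1}{n+a_n}\cdot\frac{L-1}{L+1}\geq1-\eta. \]
Suppose instead that $\alpha>a_n$. Then $W_n=w_n/x_n$, where $w_n=\Pi[P(A)\mid Z_n]$. The chance of starting a new cluster gives $w_n\geq G(A)a_n/(2n)$ for large $n$. Since $(1-W_n)^+\leq|x_n-w_n|/w_n$, the conditional Jensen inequality yields
\[ \E\,\Pi_n[(1-W_n)^+1_{\{\alpha>a_n\}}]\leq\frac{2ne_n}{G(A)a_n}\to0. \]
The remaining case has vanishing posterior probability by Proposition~\ref{prop:clusters}. Thus $\limsup\E(1-v_n)^+\leq\eta$.

If $v_n>0$, then $g_n/v_n$ and $\kappa$ are both mixtures of kernels with parameters in $A$, so they are within $\eta$ of each other. Hence, in all cases, $\int(\kappa-g_n)^+\,d\mu\leq\eta+(1-v_n)^+$. Choose $M$ such that $\kappa'=\kappa\wedge M\ftrue$ has integral at least $1-\eta$, and let $\tilde g_n=g_n\wedge\kappa'$. Then
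\begin{equation}
\label{eq:deficit}
\tilde g_n\leq\kappa\quad\text{and}\quad\limsup_n\E\int(\kappa-\tilde g_n)\,d\mu\leq3\eta.
\end{equation}
Moreover,
\[ \int\tilde g_n\Delta_n\,d\mu\leq\int\frac{\kappa'}{\ftrue}\,\fhat_n\,d\mu+\int\frac{g_n}{\fhat_n}\,\ftrue\,d\mu-2\int\tilde g_n\,d\mu. \]
The first term has mean at most $1+o(1)$, by Lemma~\ref{lem:schwartz} with the bounded function $u=\kappa'/\ftrue$. The second has mean at most~1, by Lemma~\ref{lem:loo}. By \eqref{eq:deficit}, $\limsup\E\int\tilde g_n\Delta_n\,d\mu\leq6\eta$, and a second use of \eqref{eq:deficit} gives \eqref{eq:cell}.

Since $L_1(\mu)$ is separable, $\Theta$ can be partitioned, up to a $G$-null set, into countably many sets $A$ of the above kind. Multiply \eqref{eq:cell} by $G(A)$ and sum. The integrals are bounded by~1 and $\fhat_0=\int k_\theta\,G(d\theta)$, so $\limsup\E\int\fhat_0(\Delta_n\wedge1)\,d\mu\leq9\eta$. As $\eta$ is arbitrary, the limit is zero. By \eqref{eq:kl}, $\fhat_0>0$ almost everywhere. Splitting $\YY$ according to whether $\ftrue\leq M\fhat_0$, and letting $M\to\infty$, we get $\E\int\ftrue(\Delta_n\wedge1)\,d\mu\to0$. Finally,
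\[ \|\fhat_n-\ftrue\|=2\int\ftrue(1-\fhat_n/\ftrue)^+\,d\mu\leq2\int\ftrue(\Delta_n\wedge1)^{1/2}\,d\mu, \]
and the result follows from Jensen's inequality.
\end{proof}

The proposition covers, for instance, location--scale mixtures of any density in any dimension, with no tail condition on $G$, as well as mixtures whose components are themselves nonparametric. It does not cover a random bandwidth shared by all components, which is the setting of \citet{bw2026}, and it makes no claim of almost sure convergence.

The next example shows that Proposition~\ref{prop:main} is not posterior consistency in disguise. Like the later examples, it borrows from \citet{bsw1999} the device of placing subexponentially decaying prior mass on rapidly oscillating densities; see also \citet{bw2025}. Let $r_j(y)=(-1)^{\lfloor2^jy\rfloor}$, $j\geq1$, be the Rademacher functions on $[0,1]$, and put $r_0\equiv0$. Under the uniform distribution, $r_1,r_2,\ldots$ are independent fair signs. Also, $\int_0^xr_j(y)\,dy\geq0$ for all $x\in[0,1]$. In all the examples, $\mu$ is Lebesgue measure.

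\begin{proposition}
\label{prop:example}
Let $\ftrue$ be uniform on $\YY=[0,1]$. Take $\sigma=0$, $\alpha=1$, $k_j=1+r_j/2$, and $G\{j\}\propto1/(j\log^2j)$ for $j\geq2$. Then $\E\|\fhat_n-\ftrue\|\to0$, but $\Pi_n(\|f-\ftrue\|\leq1/40)\to0$ in probability.
\end{proposition}

\begin{proof}
Write $P_j=P\{j\}$. We have $K(\ftrue,f)\leq\int(f-1)^2/f\,d\mu\leq\frac12\sum_jP_j^2$, which is arbitrarily small with positive prior probability. So Proposition~\ref{prop:main} applies.

Keeping only the event $T_n=1$ gives $I_n\geq n^{-1}\sum_{j>4^n}G\{j\}\prod_{i\leq n}k_j(Y_i)$. The products are independent, with mean~1 and second moment $(5/4)^n$. The sum therefore has mean of order $1/n$ and exponentially small variance, so $I_n\geq cn^{-2}$ in probability for some $c>0$.

On $B=\{\|f-\ftrue\|\leq1/40\}$, each $P_j=2\int r_j(f-\ftrue)\,d\mu$ is at most $1/20$. Let $A_n=\{j\leq e^{\sqrt n}\}$, and let $\Omega_n$ be the event that $n^{-1}\sum_ir_j(Y_i)\leq2n^{-1/4}$ for all $j\in A_n$. By Hoeffding's inequality, $\prob(\Omega_n)\to1$, while $\Omega_n$ has probability at most $e^{-2\sqrt n}$ under any $f$ with $\max_{A_n}P_j>8n^{-1/4}$. Hence
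\begin{equation}
\label{eq:numer}
\E(1_{\Omega_n}\Pi[1_BR_n])\leq e^{-2\sqrt n}+\Pi\Bigl(\max_jP_j\leq1/20,\ \max_{A_n}P_j\leq8n^{-1/4}\Bigr).
\end{equation}
If $P(A)\geq1/2$ and $\max_AP_j\leq1/(4m)$, then $m$ draws from $P$ are distinct members of $A$ with probability at least $4^{-m}$. Marginally, this outcome has probability at most $G(A)^m/m!$, by \eqref{eq:eppf}. So the set of such $P$ has prior probability at most $\{4G(A)\}^m/m!$. Apply this to $A_n$ with $m=\lfloor n^{1/4}/32\rfloor$, and to $A_n^c$ with $m=5$. Since $G(A_n^c)=O(n^{-1/2})$, the bound \eqref{eq:numer} is $O(n^{-5/2})$. Dividing by $I_n$ completes the proof.
\end{proof}

\section{Priors on the concentration parameter}
\label{S:converse}

Here we show that \eqref{eq:tau} cannot be weakened. The weights in \eqref{eq:mixture} may now have any distribution, and the relevant quantity is $\pi_n=\Pi(T_n=1)$. The idea is that, among $2^n$ Rademacher functions, about one happens to be positive at all $n$ observations. If the prior lets a single cluster absorb the whole sample, this function leaves a visible trace in $\fhat_n$.

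\begin{lemma}
\label{lem:lucky}
Let $\ftrue$ be uniform on $[0,1]\subseteq\YY$ and assume \eqref{eq:kl}. Suppose that $\int_0^1r_jk_\theta\,d\mu\geq0$ for all $j$ and $\theta$. Fix $n\geq2$ and $w>0$, and suppose that for $j=1,\ldots,2^n$ there is $\xi_j\in\Theta$ with
\[ G\{\xi_j\}\geq w2^{-n},\quad k_{\xi_j}\geq(1-1/n)(1+r_j)\ \text{on $[0,1]$},\quad\int_0^1r_jk_{\xi_j}\,d\mu\geq1-1/n. \]
Then, for any event $\Omega$ determined by $Y_1,\ldots,Y_n$ with $\prob(\Omega)\geq7/8$,
\[ \E\|\fhat_n-\ftrue\|\geq\frac{w\,\pi_{n+1}}{32\,\E(I_n1_\Omega)}. \]
\end{lemma}

\begin{proof}
Let $\Omega'$ be the part of $\Omega$ on which $r_j(Y_1)=\cdots=r_j(Y_n)=1$ for some $j\leq2^n$. Then $\prob(\Omega')\geq7/8-e^{-1}>1/2$. For such a $j$, keep only the event that $1,\ldots,n+1$ form one cluster with parameter $\xi_j$. This gives
\[ I_n\|\fhat_n-\ftrue\|\geq I_n\int_0^1r_j\fhat_n\,d\mu=\Pi\Bigl[R_n\int_0^1r_jk_{\theta_{n+1}}\,d\mu\Bigr]\geq w\pi_{n+1}(1-1/n)^{n+1}. \]
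Now use $(1-1/n)^{n+1}\geq1/8$ and the Cauchy--Schwarz bound $\E(1_{\Omega'}/I_n)\geq\prob(\Omega')^2/\E(I_n1_\Omega)$.
\end{proof}

From here on, $h_n$ is the uniform density on $(0,1/(8n)]$, and $\Omega$ is the event that none of $Y_1,\ldots,Y_n$ falls in that interval. Then $\prob(\Omega)\geq7/8$.

\begin{proposition}
\label{prop:converse}
Suppose the weights in \eqref{eq:mixture} satisfy $\log\pi_n/\log n\to0$. Then there are a kernel on $\YY=[0,1]$ and a base measure such that the uniform density $\ftrue$ satisfies \eqref{eq:kl} but $\limsup\E\|\fhat_n-\ftrue\|\geq1/512$. In particular, this applies to all Pitman--Yor weights for which \eqref{eq:tau} fails.
\end{proposition}

\begin{proof}
For each integer $s\geq2$ there are arbitrarily large $m$ with $\pi_{sm}\geq\pi_m/2$, since otherwise $\pi_n$ would decay polynomially along a geometric sequence. Start with $n_1=2$. For $b\geq2$, put $\ell_b=2^{-b}/n_{b-1}$ and $s=4/\ell_b$, and choose such an $m=m_b$ so large that $n_b=sm_b-1$ satisfies
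\[ n_b\geq2n_{b-1},\qquad\pi_{n_b+1}\geq1/n_b,\qquad e^{-\ell_bn_b/8}\leq n_b^{-2}. \]
Note that $m_b\leq\ell_bn_b/2$ for $b\geq2$, and that $\Lambda_b:=\sum_{a>b}\ell_a\leq1/n_b$ for $b\geq1$. The kernels of level $b\geq1$ are
\[ k_{b,j}=(1-\Lambda_b)(1+r_j)+\sum_{a>b}\ell_ah_{n_a},\qquad j=0,1,\ldots,2^{n_b}. \]
Let $G$ be uniform within each level and, for $b\geq2$, give total mass $1/n_b$ to the levels $b,b+1,\ldots$. For any $b$ and $\delta>0$, the event $P\{(b,0)\}>1-\delta$ has positive prior probability, and on it $f\geq(1-\delta)(1-\Lambda_b)$. So \eqref{eq:kl} holds.

Fix $b\geq2$ and drop the subscript from $n_b$, $m_b$, and $\ell_b$. Lemma~\ref{lem:lucky} applies with $w=1/(4n)$. Let $X$ be the mass that $P$ gives to the levels $b,b+1,\ldots$. Every kernel of lower level gives probability at least $\ell$ to $(0,1/(8n)]$, so $\E(I_n1_\Omega)\leq\Pi[(1-\ell+\ell X)^n]$. The integrand is the generating function, at $X$, of a $\mathsf{Bin}(n,\ell)$ variable. By Chernoff's bound, that variable is less than $m$ with probability at most $e^{-\ell n/8}$. Also, $\Pi[X^m]=\Pi[n^{-T_m}]\leq\pi_m/n+n^{-2}$. Therefore
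\[ \E(I_n1_\Omega)\leq e^{-\ell n/8}+\pi_m/n+n^{-2}\leq4\pi_{n+1}/n, \]
and Lemma~\ref{lem:lucky} gives the bound $1/512$.

For Pitman--Yor weights and any $\tau>0$,
\[ \pi_n=\Pi\Bigl[\prod_{i=1}^{n-1}\frac{i-\sigma}{i+\alpha}\Bigr]\geq\Pi(\alpha+\sigma<\tau)\exp\Bigl(-\tau\sum_{i=1}^{n-1}\frac1{i-\sigma}\Bigr). \]
If \eqref{eq:tau} fails, then $\liminf\log\pi_n/\log n\geq-\tau$ for every $\tau>0$, as required.
\end{proof}

Together, Propositions~\ref{prop:main} and~\ref{prop:converse} say that \emph{a Pitman--Yor mixture has a consistent predictive density for every kernel, every base measure, and every positive density in the Kullback--Leibler support if and only if $\alpha+\sigma$ is bounded away from zero}. The upper tail of the prior on $\alpha$ plays no role.

The gamma prior of \citet{ew1995} violates \eqref{eq:tau}, but truncating it below at any positive level restores the guarantee. Proposition~\ref{prop:converse} also applies to any mixture of finite mixtures \citep{mh2018} that gives positive probability to one component. These are the devices used to estimate the number of components consistently; for priors on $\alpha$, see \citet{alrz2023}. Suppressing extra clusters thus has a worst-case price in density estimation. Our kernel is artificial, however, and we do not suggest that this price is paid for Gaussian mixtures.

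\section{Convergence rates}
\label{S:rates}

\citet[][Proposition~1]{mhw2012} show that the quantitative support condition
\begin{equation}
\label{eq:rate}
\Pi\{K(\ftrue,f)\leq\eps_n^2\}\geq e^{-Cn\eps_n^2}
\end{equation}
implies $\E K(\ftrue,\bar f_n)\leq(C+1)\eps_n^2$. In view of Proposition~\ref{prop:main}, one might hope that $\fhat_n$ inherits this rate for Dirichlet process mixtures. In fact it inherits no rate at all. The same construction shows why $\ftrue$ was assumed positive.

\begin{proposition}
\label{prop:norate}
Let $\ftrue$ be uniform on $[0,1]$, and let $\rho_n\to0$. For each of the following there is a Dirichlet process mixture prior with $\alpha=1$ that has the stated property and satisfies \eqref{eq:rate} with $C=6$ and $\eps_n^2=(\log n)/n$ for $n\geq3$:
\begin{itemize}
\item[\rm(a)] $\YY=[0,1]$ and $\E\|\fhat_n-\ftrue\|\geq\rho_n$ for infinitely many $n$;
\item[\rm(b)] $\YY=[0,2]$ and $\limsup\E\|\fhat_n-\ftrue\|>0$.
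\end{itemize}
\end{proposition}

\begin{proof}
For a density $h$ on $\YY$, to be chosen, let $k_{\ell,j}=(1-\ell)(1+r_j)1_{[0,1]}+\ell h$. Under $G$, with probability $1/2$, take $j=0$ and $\ell$ uniform on $(0,1)$. With probability $2^{-b-1}$, for $b\geq1$, take $\ell=2^{-b}$ and $j$ uniform on $\{1,\ldots,2^{2^b}\}$.

To check \eqref{eq:rate}, let $x=1/(4n)$ and $A=\{(\ell,0):\ell\leq x\}$. Then $P(A)\sim\mathsf{Beta}(x/2,1-x/2)$, and this distribution has density at least $\sin(\pi x/2)/\pi\geq x/4$. So $P(A)\geq1-x$ with prior probability at least $x^2/4\geq n^{-6}$. On that event, $f\geq1-2x$ on $[0,1]$, and hence $K(\ftrue,f)\leq1/n\leq\eps_n^2$.

Let $n=2^b$, and suppose that $h$ has mass at least $\omega>0$ outside $(1/(8n),1]$. Since $G(\ell\leq y)\leq2y$ for all $y>0$, we have $\nu_m:=\int(1-\omega\ell)^m\,dG\leq2/(m\omega)$. By \eqref{eq:eppf},
\[ \E(I_n1_\Omega)\leq\sum_{T\geq1}\frac1{T!}\sum_{m_1+\cdots+m_T=n}\ \prod_{i=1}^T\frac{\nu_{m_i}}{m_i}\leq\frac{\Psi(\omega)}{n^2},\qquad\Psi(\omega)=\sum_{T\geq1}\frac{T^3(4/\omega)^T}{T!}. \]
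For the second inequality, one of the $T$ sizes is at least $n/T$, so its factor is at most $2T^2/(\omega n^2)$, while each other factor sums to at most $4/\omega$. Both choices of $h$ below have $\int_0^1r_jh\,d\mu\geq0$ for all $j$. So Lemma~\ref{lem:lucky}, with $w=1/(2n)$ and $\pi_{n+1}=1/(n+1)$, gives
\[ \E\|\fhat_n-\ftrue\|\geq1/\{128\,\Psi(\omega)\}. \]
For (b), take $h=1_{(1,2]}$ and $\omega=1$. For (a), choose increasing powers of two $n_i\geq2$ with $\rho_{n_i}\leq1/\{128\,\Psi(2^{-i})\}$, and take $h=\sum_{i\geq1}2^{-i}h_{n_i}$. At $n=n_i$ we may use $\omega=2^{-i}$.
\end{proof}

A rate for $\fhat_n$ is available under a local condition of a different kind, placed on the base measure. In the proof of Proposition~\ref{prop:main}, the difficulty was that $g_n$ might have too little mass. For the Dirichlet process this cannot happen once $\alpha G(A)\geq1$.

\begin{proposition}
\label{prop:oracle}
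Let $\sigma=0$ and let $\alpha$ be fixed. If $\alpha G(A_j)\geq1$ for $j=1,\ldots,d$, then for any density $\ftrue$, any probability vector $(w_1,\ldots,w_d)$, and any $n\geq0$,
\[ \E K(\ftrue,\fhat_n)\leq\sup_{\xi_1\in A_1,\ldots,\xi_d\in A_d}K\Bigl(\ftrue,\sum_{j=1}^dw_jk_{\xi_j}\Bigr)+\log\frac{n+\alpha}{n+1}. \]
\end{proposition}

\begin{proof}
We may assume that the supremum is finite. Then $\fhat_0>0$ almost everywhere on $\{\ftrue>0\}$, so $I_{n+1}>0$ almost surely. Apply Lemma~\ref{lem:loo} with $S=\{i:\theta_i\in A_j\}$. The mass of $g_n$ is
\[ \frac{n+1}{n+\alpha}\,\Pi_n\Bigl[\frac{N_n^1(A_j)+\alpha G(A_j)}{N_n^1(A_j)+1}\Bigr]\geq\frac{n+1}{n+\alpha}. \]
Let $g^{(j)}$ be $g_n$ normalized to a density, and put $g=\sum_jw_jg^{(j)}$. Then $\E\int(g/\fhat_n)\ftrue\,d\mu\leq(n+\alpha)/(n+1)$. Each $g^{(j)}$ is a mixture of kernels from $A_j$, so, by convexity, $K(\ftrue,g)$ is at most the supremum. Write $K(\ftrue,\fhat_n)=K(\ftrue,g)+\int\log(g/\fhat_n)\ftrue\,d\mu$ and apply Jensen's inequality.
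\end{proof}

For example, take $d$ known densities with a uniform prior on the mixing weights, so that $\alpha=d$ and $G$ is uniform. The risk of $\fhat_n$ then exceeds that of the best mixture by at most $\log\{(n+d)/(n+1)\}\leq(d-1)/(n+1)$. For densities with disjoint supports, this is the classical bound for Laplace's rule \citep[see][]{mg2022}. Summing over $n$ recovers, in expectation, the regret bound for the uniform universal portfolio \citep{co1996}, so that bound holds term by term and no averaging is needed. For high-probability guarantees in this finite problem, using other estimators, see \citet{compton2026}.

\end{document}
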